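# Decomposing Bank Network Connectedness: Who Transmits, and When Can We Tell?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krampe and Margaritella (2024) use a factor model with VAR idiosyncratics to split system-wide connectedness into a common and an idiosyncratic part. We ask whether the idiosyncratic part can be traced to the banks that transmit it. A bank whose shocks spread in proportion to the loadings hides behind the factor, and we determine the exact minimax rate that results. With $N$ banks, consistent estimation requires $T\gg N\log N$ observations, together with either weak contemporaneous dependence or a sufficient gap between common and idiosyncratic persistence. With observed factors, $T\gg\sqrt N\log N$ alone would suffice. Principal components followed by the LASSO can miss the only transmitter in the system, however large $T$ is. A correction based on convex programs attains the optimal rate without knowledge of the gap or the degree of dependence.

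## 1. Introduction

A connectedness table has two uses in risk monitoring. Its total tells how tightly a system is linked, and its column sums tell which institutions pass shocks to the rest. Diebold and Yilmaz (2014) built both from the generalized variance decomposition of a vector autoregression (VAR), and Demirer et al. (2018) applied them to about a hundred global banks. Krampe and Margaritella (2024), KM henceforth, replace the VAR by a factor model whose idiosyncratic components follow a sparse VAR. Common and idiosyncratic shocks enter one table, so system-wide connectedness (SWC) splits in two. They find that the idiosyncratic part is usually much the larger, and that it operates at lower frequencies than the common part.

In this paper we ask *who* is responsible for that larger part. Idiosyncratic SWC is the average of the column sums $\tau_1,\dots,\tau_N$, one for each transmitting bank. We show that the best possible error in estimating all the $\sqrt{\tau_j}$ is of order

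$$
\min\left\{1,\ \sqrt N\epsilon+\min\left(\frac{k_\xi}{\sqrt N},\frac{\sqrt N\epsilon}{s}\right)\right\},
\qquad \epsilon=\sqrt{\frac{\log N}{T}}+\frac1N. \tag{1}
$$

Here $k_\xi$ is KM's bound on the absolute row sums of the idiosyncratic covariance. The *persistence gap* $s$ measures how far the idiosyncratic dynamics are from reproducing those of the factors. The rate is sharp jointly in $N$, $T$, $k_\xi$ and $s$.

*Why is a strong factor an obstacle?* Suppose that bank $j$ moves every other bank by $\beta\asymp N^{-1/2}$. The idiosyncratic eigenvalues stay bounded, so this hub is not a factor. Yet $\tau_j$ is of order $N\beta^2$ and may be the largest column sum. With observed factors, one would pool the $N$ weak links by averaging over the receivers. When the links are proportional to the loadings, that average is the estimated factor. Removing it erases the links, and keeping it leaves noise that does not shrink with $N$.

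*Why does persistence help?* Contemporaneous links of this kind can also be traded against a change of size $\beta$ in the loading of bank $j$. Principal component analysis (PCA) cannot separate the two. However, a wrong loading leaves a trace of the factor in the residual, and that trace has the factor's dynamics. We recover it by regressing the fitted idiosyncratic innovations on lagged factors.

Several related works should be mentioned. Barigozzi and Hallin (2017) use factor-adjusted column sums to assess which firms are systemic. Brunner and Hipp (2023) document the bias of large connectedness tables by simulation. The closest theory is in Krampe and Margaritella (2021) and Barigozzi, Cho and Owens (2024). Their entrywise bounds contain first-stage terms of order $k_\xi/N$ and $N^{-1/2}$, respectively; the latter also appears in Fan, Liao and Mincheva (2013). An error of $N^{-1/2}$ per entry is just large enough to leave a column sum undetermined. For a fixed positive gap, our estimator reduces this term to $1/N$ for every $k_\xi$.

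Influential units are studied by Chudik and Pesaran (2013), Brownlees and Mesters (2021) and Mlikota (2026). Qian (2023) shows that latent factors can destroy the identification of spillovers in a fixed-dimensional model. That low-rank and structured matrices can absorb parts of one another is known from Chandrasekaran, Parrilo and Willsky (2012) and Agarwal, Negahban and Wainwright (2012). Learning loadings from lagged moments is an idea of Peña and Box (1987) and Lam, Yao and Bathia (2011), who take the idiosyncratics to be white noise.

The main difference here is that the idiosyncratic dynamics are unknown and are themselves the target. To our knowledge, neither the size of the identified set nor the optimal rate was known for factor-adjusted directional connectedness.

## 2. Directional connectedness, factor model and estimation strategy

We first define the population quantities and then describe the estimator. Notation and assumptions are collected in Section 4. The model is

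$$
x_t=\Lambda f_t+\xi_t,\qquad
f_t=\sum_{l=1}^pD^{(l)}f_{t-l}+u_t,\qquad
\xi_t=\sum_{l=1}^pB^{(l)}\xi_{t-l}+v_t,
$$

with $x_t\in\mathbb R^N$, $f_t\in\mathbb R^r$, and $p$ the larger of the two VAR orders. The innovation covariances are $\Sigma_u$ and $\Sigma_v=(\sigma_{ij})$. We normalize $\Sigma_u=I_r$. For $r=1$, the case selected in KM's data, this is only a choice of scale.

Write $\Gamma_\xi(h)=\mathbb E\xi_{t+h}\xi_t^\top$, and likewise $\Gamma_f(h)$ and $\Gamma_x(h)$. Let $\Psi_f^{(h)}$ and $\Psi_\xi^{(h)}$ be the moving average matrices. The unscaled generalized responses to idiosyncratic shocks are

$$
G_h=\Psi_\xi^{(h)}\Sigma_v=\mathbb E\xi_{t+h}v_t^\top
=\Gamma_\xi(h)-\sum_{l=1}^p\Gamma_\xi(h+l)B^{(l)\top}. \tag{2}
$$

Fix a horizon $H$, put $V=\sum_{h=0}^{H-1}\Psi_f^{(h)}\Sigma_u\Psi_f^{(h)\top}$, and let $\Lambda_i^\top$ be row $i$ of $\Lambda$. With the common shocks collected under the index $0$, KM's row-normalized table is

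$$
C^H_{i\leftarrow j}=\frac{a_{ij}^2}{w_i^2},\qquad
a_{i0}^2=\Lambda_i^\top V\Lambda_i,\qquad
a_{ij}^2=\frac1{\sigma_{jj}}\sum_{h=0}^{H-1}(G_h)_{ij}^2,\qquad
w_i^2=\sum_{j=0}^Na_{ij}^2, \tag{3}
$$

where $a_{ij},w_i\ge0$. The connectedness transmitted by bank $j$ is

$$
\tau_j=\sum_{i\ne j}C^H_{i\leftarrow j}. \tag{4}
$$

KM divide (4) by $N$, which does not affect rankings. Their two system-wide measures are $C^H_{Mkt}=N^{-1}\sum_iC^H_{i\leftarrow0}$ and $C^H_{Ids}=N^{-1}\sum_j\tau_j$.

An error $\Delta$ in the loadings leaves $\Delta f_t$ in the idiosyncratics, up to sign. The idiosyncratic VAR filter turns this into $\Delta u_t-\sum_l(B^{(l)}\Delta-\Delta D^{(l)})f_{t-l}$. Only the second term is predictable, which leads us to define

$$
\operatorname{gap}=\min_{\Delta\in\mathbb R^{N\times r}:\ \|\Delta\|_{\max}=1}\ \max_{l\le p}\|B^{(l)}\Delta-\Delta D^{(l)}\|_{\max}. \tag{5}
$$

With one AR(1) factor and univariate AR(1) idiosyncratics, this is the smallest distance between a bank's autoregressive coefficient and the factor's.

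### 2.1 Estimation

For an autocovariance sequence $\Gamma$, let $\mathcal T(\Gamma)$ have $(l,m)$ block $\Gamma(m-l)$ for $1\le l,m\le p$, and let $\mathcal U(\Gamma)=(\Gamma(1),\dots,\Gamma(p))$. With $\mathbf B=(B^{(1)},\dots,B^{(p)})$, the Yule–Walker equations read $\mathbf B\mathcal T(\Gamma_\xi)=\mathcal U(\Gamma_\xi)$.

The inputs are $\hat\Gamma(h)=T^{-1}\sum_{t=1}^{T-h}x_{t+h}x_t^\top=\hat\Gamma(-h)^\top$ for $0\le h\le H+p$, and two constants $A_1,A_2$.

**(I)** Let $\hat\Lambda$ be $\sqrt N$ times the $r$ leading eigenvectors of $\hat\Gamma(0)$, and let $\hat Q=I-\hat\Lambda\hat\Lambda^\top/N$. The autocovariances of the estimated factors and residuals, and their cross-covariances, are

$$
\hat\Gamma_f(h)=\hat\Lambda^\top\hat\Gamma(h)\hat\Lambda/N^2,\qquad
\tilde\Gamma(h)=\hat Q\hat\Gamma(h)\hat Q,\qquad
Z(h)=\hat Q\hat\Gamma(h)\hat\Lambda/N.
$$

A Yule–Walker fit to $\hat\Gamma_f$ gives $\hat D^{(l)}$, $\hat\Sigma_u$ and $\hat V$.

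**(II)** Fit a constrained LASSO $\tilde{\mathbf B}$ to the residuals. Its row $\tilde b_i^\top$ minimizes $b^\top\mathcal T(\tilde\Gamma)b-2e_i^\top\mathcal U(\tilde\Gamma)b$ over $\|b\|_1\le A_1$.

**(III)** Regress the fitted innovations on lagged factors. That is, set $W(h)=Z(h)-\sum_l\tilde B^{(l)}Z(h-l)$ and

$$
(K^{(1)},\dots,K^{(p)})=(W(1),\dots,W(p))\,\mathcal T(\hat\Gamma_f)^{-1}.
$$

Let $\hat\Delta$ minimize $\|\Delta\|_{\max}$ subject to

$$
\|\Delta\|_F\le A_2/\sqrt N,\qquad
\max_l\|\tilde B^{(l)}\Delta-\Delta\hat D^{(l)}-K^{(l)}\|_{\max}\le A_2\epsilon. \tag{6}
$$

The corrected loadings are $\check\Lambda=\hat\Lambda-\hat\Delta$.

**(IV)** Set $\check\Gamma(h)=\hat\Gamma(h)-\check\Lambda\hat\Gamma_f(h)\check\Lambda^\top$. Let $\check{\mathbf B}$ minimize $\|\mathbf B\mathcal T(\check\Gamma)-\mathcal U(\check\Gamma)\|_{\max}$ over $\|\mathbf B\|_\infty\le A_1$. Insert $\check\Gamma$ and $\check{\mathbf B}$ in the last expression of (2) to get $\hat G_h$, and put $\hat\sigma_{jj}=(\hat G_0)_{jj}$. Together with $\check\Lambda$ and $\hat V$, these give $\hat\tau_j$ through (3)–(4).

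We cap $\hat\tau_j$ at $A_2$ and return zero if a step is undefined. Steps (I) and (II) are essentially KM's procedure. In (IV), subtracting common autocovariances follows Barigozzi et al. (2024), and the linear program is a variant of Han, Lu and Liu (2015). The programs in (II)–(IV) are convex, and none uses $s$ or $k_\xi$.

## 3. Examples & Results

Three one-factor examples explain the terms in (1). Their properties are verified in the Appendix. Throughout, $\mathbf 1$ is a vector of ones, $\beta>0$ and $0\le s\le1/4$.

### 3.1 Example 1: a hub that acts with a lag

Let $\Lambda=\mathbf 1$, $\Sigma_v=I$, $f_t=\frac12f_{t-1}+u_t$ and

$$
\xi_t=\beta\mathbf 1\xi_{j,t-1}+v_t.
$$

Only bank $j$ transmits. For bounded $N\beta^2$, the model meets KM's time-domain Assumptions 1–3 with one coefficient per row and $k_\xi=1$. Nevertheless, projecting out $\Lambda$ removes the hub's effect exactly.

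Take dimensions close to KM's, namely $N=100$, $T=150$ and $H=10$, and let $\beta=0.1$. Then $\tau_j\approx0.43$ and all other column sums vanish. If the hub is placed at random, no procedure finds it with probability above $0.36$, by (A.5) and Fano's inequality. If $\xi_t$ were observed, regressing its cross-sectional mean on $\xi_{j,t-1}$ would give a $t$-statistic near $\beta\sqrt{NT}\approx12$.

### 3.2 Example 2: a hub that acts on impact

Let $f_t=sf_{t-1}+u_t$, with variance $\gamma=(1-s^2)^{-1}$, and let $\xi_t=v_t$. For $N\beta^2\le1/25$, set

$$
\Lambda=\mathbf 1-\beta e_j,\qquad
\Sigma_v=I+\gamma(\mathbf 1\mathbf 1^\top-\Lambda\Lambda^\top).
$$

The shock of bank $j$ has covariance $\gamma\beta$ with every other bank's shock. Yet $\Gamma_x(0)=I+\gamma\mathbf 1\mathbf 1^\top$, as in a system without links. Only the lagged covariances reveal the hub, and they vanish when $s=0$.

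### 3.3 Example 3: a transmitter or a receiver?

Let $N=2n+1$ and $\phi=2s$, with $n\beta^2\le1/25$ and $4sn\beta\le1$. The factor is white noise. Take i.i.d. Gaussian triples $(g_t,z_t,y_t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, each of the three having identity covariance, with

$$
\operatorname{Cov}(z_t,g_t)=I/2,\qquad
\operatorname{Cov}(z_t,y_t)=0,\qquad
\operatorname{Cov}(g_t,y_t)=\alpha\mathbf 1.
$$

The first $n$ banks have loading $1$ and idiosyncratics $g_t$. The next $n$ have loading $0$ and idiosyncratics $\eta_t=\frac12\eta_{t-2}+z_{t-1}$. The last bank has two versions:

| Version | Loading | Idiosyncratic component | $\alpha$ | Transmission |
|---|---|---|---|---|
| Transmitter | $-\beta/2$ | $\zeta_t=\phi\zeta_{t-1}+y_t$ | $\beta$ | $\tau_N\ge n\beta^2/3$ |
| Receiver | $\beta/2$ | $\zeta_t=\phi\zeta_{t-1}+y_{t-1}$ | $\phi\beta$ | $\tau_N\le2s^2n\beta^2$ |

Both are VAR(2) models with gap at least $s$, and they generate exactly the same law for $\{x_t\}$.

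**Remark 1.** These are worst cases and do not show that any published ranking is wrong. Column restrictions, such as those in KM's spectral analysis or in Barigozzi et al. (2024), can exclude such hubs. They do so by assuming that no bank transmits this widely.

**Remark 2.** Example 3 has dense VAR rows with bounded absolute sums. It is needed only when $T>N^2\log N$. For shorter samples, Examples 1 and 2 give the whole lower bound, so exact row sparsity cannot improve (1).

## 4. Technical Details

For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The $e_j$ are coordinate vectors, and $1/0=\infty$.

We fix $r\ge1$, $p\ge2$, $H\ge2$, $\rho\in[3/4,1)$ and a constant $M$ that is large enough given $r$ and $p$. These lower limits serve only to accommodate the examples. We take $A_1\ge M$, and $A_2$ large enough given the preceding constants. Positive constants $c,C$ depend only on these quantities. We write $X=\mathcal O(a)$ for $\|X\|_{\max}\le Ca$.

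**Assumption 1** (*Stability and row sums*). The companion matrix $\mathfrak A$ of each VAR satisfies $\|\mathfrak A^h\|_2\le M\rho^h$ for all $h\ge0$. Also, $\|\mathbf B\|_\infty\le M$.

**Assumption 2** (*Innovations*). The processes are stationary, and $\{u_t\}$ and $\{v_t\}$ are independent i.i.d. centered Gaussian sequences. The eigenvalues of $\Sigma_v$ lie in $[1/M,M]$.

**Assumption 3** (*Loadings*). $\|\Lambda\|_{\max}\le M$ and $\Lambda^\top\Lambda/N\succeq I_r/M$.

**Assumption 4** (*Dependence and persistence*). $\|\Gamma_\xi(0)\|_\infty\le Mk_\xi$ and $\operatorname{gap}\ge s$, where $1\le k_\xi\le\sqrt N$ and $0\le s\le1/4$ may depend on $N$ and $T$.

Call this class $\Theta(k_\xi,s)$. The row-sum condition follows from KM's approximate sparsity when their sparsity parameter is bounded. Up to the value of $M$, the choice $k_\xi=\sqrt N$, $s=0$ makes Assumption 4 vacuous.

### 4.1 Details on the estimation error

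Let $Q$ be the projection orthogonal to the columns of $\Lambda$, and put

$$
\delta=\epsilon+\min(k_\xi/N,\ \epsilon/s).
$$

The next two lemmas hold under Assumptions 1–4, for $\epsilon\le c$ and $|h|\le H+p$, on one event of probability at least $1-C/N$.

**Lemma 1.** *After a change of factor basis by a matrix $R$ with $\|R\|_2+\|R^{-1}\|_2\le C$,*

$$
\hat\Gamma_f(h)=\Gamma_f(h)+\mathcal O(\epsilon),\qquad
\hat\Lambda=\Lambda+\Delta_0+\mathcal O(\epsilon),\qquad
\tilde\Gamma(h)=Q\Gamma_\xi(h)Q+\mathcal O(\epsilon),
$$

*where $\Delta_0=N^{-1}\Gamma_\xi(0)\Lambda\Gamma_f(0)^{-1}$ satisfies $\|\Delta_0\|_F\le C/\sqrt N$ and $\|\Delta_0\|_{\max}\le Ck_\xi/N$.*

PCA thus makes two systematic errors: it shifts the loadings by $\Delta_0$, and it projects the autocovariances. In Example 1 with fixed $N\beta^2$, the second error is of order $N^{-1/2}$ at lag one, although $k_\xi=1$. Bounds of order $k_\xi/N$ for lagged residual moments therefore need $k_\xi$ to control leads and lags as well. Steps (III) and (IV) address the two errors in turn.

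**Lemma 2.** *In the same basis,*

$$
\check\Lambda=\Lambda+\mathcal O(\delta),\qquad
\check\Gamma(h)=\Gamma_\xi(h)+\mathcal O(\delta),\qquad
\hat G_h=G_h+\mathcal O(\delta)\quad(0\le h<H).
$$

For fixed $s>0$, the entrywise rate is $\sqrt{\log N/T}+1/N$, with no sparsity of $\Sigma_v$ or of the columns of $\mathbf B$.

### 4.2 Details on identification and optimality

Define the loss $L(\tau,\tau')=\max_j|\sqrt{\tau_j}-\sqrt{\tau'_j}|$. The $\tau_j$ are uniformly bounded, so consistency in $L$ is the same as uniform consistency of the column sums themselves.

**Theorem 1.** *The following hold for all $N\ge C$, all $T\ge1$, and all $k_\xi$ and $s$ in Assumption 4.*

*(i) With the infimum over all estimators based on $x_1,\dots,x_T$,*

$$
c\min(1,\sqrt N\delta)\le\inf_{\hat\tau}\sup_{\Theta(k_\xi,s)}\mathbb E\,L(\hat\tau,\tau)\le C\min(1,\sqrt N\delta).
$$

*The estimator of Section 2.1 attains the upper bound.*

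*(ii) The supremum of $L(\tau,\tau')$ over pairs of models in $\Theta(k_\xi,s)$ that generate the same law for $\{x_t\}$ lies between $c$ and $C$ times $\min(k_\xi,1/s)/\sqrt N$.*

Hence the column sums are asymptotically identified exactly when $\min(k_\xi,1/s)=o(\sqrt N)$. They are uniformly consistently estimable exactly when

$$
\frac{N\log N}{T}\to0
\qquad\text{and}\qquad
\min\left\{\frac{k_\xi^2}{N},\ \frac1{s^2}\left(\frac{N\log N}{T}+\frac1N\right)\right\}\to0.
$$

The last result shows that the correction is needed, that the difficulty comes from the factors being latent, and that KM's system-wide measures remain identified.

**Theorem 2.** *Let $N\to\infty$.*

*(i) Take Example 1 or 2 with $N\beta^2=\nu$ fixed, and let $T/(N\log N)\to\infty$. Apply PCA and the adaptive LASSO as in KM's Section 5.1, with $r=1$ and a first-stage LASSO penalty of at least $C_\nu\epsilon$, for a sufficiently large constant $C_\nu$. Then the largest estimated column sum tends to zero in probability, although $\liminf\tau_j\ge3\nu/7$.*

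*(ii) If $f_t$ is also observed and $T/(\sqrt N\log N)\to\infty$, some estimator satisfies $\max_j|\hat\tau_j-\tau_j|\to0$ in probability, uniformly over $\Theta(\sqrt N,0)$.*

*(iii) If two models in $\Theta(\sqrt N,0)$ generate the same law for $\{x_t\}$, their values of $C^H_{Mkt}$, and of $C^H_{Ids}$, differ by at most $C/\sqrt N$.*

## 5. Conclusion

The split of connectedness into common and idiosyncratic parts is asymptotically identified for the system as a whole. Assigning the idiosyncratic part to individual banks takes more: a sample much longer than $N\log N$, and either limited contemporaneous dependence or different common and idiosyncratic dynamics. Under these conditions, corrected loadings and unprojected autocovariances give the optimal rate. KM's frequency findings suggest that the dynamics differ in bank data, although they do not establish a gap in the sense of (5). Growing row sums, infinite horizons and a data-driven choice of $A_1$ and $A_2$ are not covered here.

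## References

Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 40.

Barigozzi, M., Cho, H., and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. *Journal of Business & Economic Statistics*, 42.

Barigozzi, M., and Hallin, M. (2017). A network analysis of the volatility of high dimensional financial series. *Journal of the Royal Statistical Society C*, 66.

Brownlees, C., and Mesters, G. (2021). Detecting granular time series in large panels. *Journal of Econometrics*, 220.

Brunner, F., and Hipp, R. (2023). Estimating large-dimensional connectedness tables: The great moderation through the lens of sectoral spillovers. *Quantitative Economics*, 14.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40.

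Chudik, A., and Pesaran, M. H. (2013). Econometric analysis of high dimensional VARs featuring a dominant unit. *Econometric Reviews*, 32.

Demirer, M., Diebold, F. X., Liu, L., and Yilmaz, K. (2018). Estimating global bank network connectedness. *Journal of Applied Econometrics*, 33.

Diebold, F. X., and Yilmaz, K. (2014). On the network topology of variance decompositions: Measuring the connectedness of financial firms. *Journal of Econometrics*, 182.

Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B*, 75.

Han, F., Lu, H., and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. *Journal of Machine Learning Research*, 16.

Krampe, J., and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

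Krampe, J., and Margaritella, L. (2024). Decomposing global bank network connectedness: What is common, idiosyncratic and when? arXiv:2402.02482.

Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika*, 98.

Mlikota, M. (2026). Factors as transmission patterns. arXiv:2612.03805.

Peña, D., and Box, G. E. P. (1987). Identifying a simplifying structure in time series. *Journal of the American Statistical Association*, 82.

Qian, E. (2023). Heterogeneity-robust granular instruments. arXiv:2304.01273.

Rudelson, M., and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102.

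## Appendix A. Proofs

We use three standard results.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $z\sim\mathcal N(0,\Omega)$ in $\mathbb R^m$ and $\|A\|_2\le1$, then $\mathbb P(|z^\top Az-\mathbb Ez^\top Az|>m\|\Omega\|_2t)\le2e^{-cm\min(t,t^2)}$.
- **Davis–Kahan** (Yu, Wang and Samworth, 2015). Let $U,\hat U$ contain the $r$ leading orthonormal eigenvectors of symmetric matrices $S,\hat S$. If the $r$th and $(r+1)$th eigenvalues of $S$ differ by $\mu>0$, then $\|\hat U-UO\|_F\le\sqrt{8r}\,\|\hat S-S\|_2/\mu$ for some orthogonal $O$.
- **Fano** (see Tsybakov, 2009). If $\operatorname{KL}(P_j\|P_0)\le\kappa$ for $j=1,\dots,m$, then any rule recovers a uniformly drawn $j$ with probability at most $(\kappa+\log2)/\log m$.

By Assumption 1, both VAR polynomials and their inverses have bounded spectral norm on the unit circle. The spectral densities of $f_t$ and $\xi_t$ therefore have eigenvalues in $[c,C]$. So does the covariance matrix of any stack of consecutive values of either process.

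Each pair $(x_{it},x_{jt})$ also has a bounded spectral density, and $\hat\Gamma(h)$ has bias $\mathcal O(1/T)$. For $\epsilon\le c$, Hanson–Wright and a union bound give

$$
\hat\Gamma(h)=\Gamma_x(h)+\mathcal O(\epsilon),\qquad |h|\le H+p, \tag{A.1}
$$

with probability at least $1-C/N$. The proofs of the lemmas are deterministic given (A.1) and $1/N\le\epsilon\le c$.

### Proof of Lemma 1

First change basis so that $\Lambda^\top\Lambda=NI_r$. By (A.1), $\hat\Gamma(0)/N$ is within $C\epsilon$ of $\Lambda\Gamma_f(0)\Lambda^\top/N$ in spectral norm. The latter has rank $r$ and nonzero eigenvalues at least $c$. After a further orthogonal change of basis, Davis–Kahan gives $\|\hat\Lambda-\Lambda\|_F\le C\sqrt N\epsilon$. Hence

$$
\Lambda^\top\hat\Lambda/N=I_r+\mathcal O(\epsilon),\qquad \|\hat Q-Q\|_2\le C\epsilon.
$$

The combined change $\Lambda\mapsto\Lambda R$ has $R$ and $R^{-1}$ bounded. It leaves $\Lambda_i^\top V\Lambda_i$ unchanged and alters the gap by at most a constant factor.

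Let $Y(h)=\Gamma_\xi(h)\Lambda/N$, so that $\|Y(h)\|_F\le C/\sqrt N$. The columns of $\hat\Lambda/N$ have $\ell_1$ norm at most one. Thus (A.1) gives

$$
\hat\Gamma(h)\hat\Lambda/N=\Lambda\Gamma_f(h)+Y(h)+\mathcal O(\epsilon). \tag{A.2}
$$

Premultiplying by $\hat\Lambda^\top/N$ proves the first claim, since $\hat\Lambda^\top Y(h)/N=\mathcal O(1/N)$. At $h=0$, the left side of (A.2) equals $\hat\Lambda\hat\Gamma_f(0)$, which proves the second. The bounds on $\Delta_0=Y(0)\Gamma_f(0)^{-1}$ follow from the bound on $Y(0)$ and Assumption 4.

In particular, $\hat\Lambda=\mathcal O(1)$, $\|\hat Q\|_\infty\le C$ and $\hat Q\Lambda=-\Delta_0+\mathcal O(\epsilon)$. Therefore

$$
\tilde\Gamma(h)=\hat Q\Lambda\Gamma_f(h)\Lambda^\top\hat Q+\hat Q\Gamma_\xi(h)\hat Q+\mathcal O(\epsilon).
$$

The first term is $\mathcal O((N^{-1/2}+\epsilon)^2)=\mathcal O(\epsilon)$. The second is within $C\epsilon$ of $Q\Gamma_\xi(h)Q$ in spectral norm. ∎

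### Proof of Lemma 2

Write $\mathcal T,\mathcal U$ for the matrices built from $\Gamma_\xi$, and $\tilde{\mathcal T},\tilde{\mathcal U}$ for those built from $\tilde\Gamma$.

*Step 1: the pilot VAR.* Put $P=I-Q$, $\mathbf P=I_p\otimes P$ and $\mathbf Q=I_p\otimes Q$. Each column of $P$ has Euclidean norm at most $C/\sqrt N$, so $\|\mathbf Pb\|_2\le C\|b\|_1/\sqrt N$ for every $b$.

Let $b_i^\top$ be row $i$ of $\mathbf B$ and $d=\tilde b_i-b_i$. Since $b_i$ is feasible,

$$
d^\top\tilde{\mathcal T}d\le2(e_i^\top\tilde{\mathcal U}-b_i^\top\tilde{\mathcal T})d.
$$

By Lemma 1 and the Yule–Walker equations, the vector in parentheses is

$$
-e_i^\top P\mathcal U\mathbf Q+b_i^\top\mathbf P\mathcal T\mathbf Q+\mathcal O(\epsilon),
$$

whose Euclidean norm is at most $C\sqrt N\epsilon$. Also,

$$
d^\top\tilde{\mathcal T}d\ge c\|\mathbf Qd\|_2^2-C\epsilon\|d\|_1^2\ge c\|d\|_2^2-C\epsilon\|d\|_1^2.
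$$

Since $\|d\|_1^2\le2A_1\sqrt{Np}\,\|d\|_2$, we obtain

$$
\max_i\|\tilde b_i-b_i\|_2\le C\sqrt N\epsilon. \tag{A.3}
$$

By Cauchy–Schwarz, every $N\times r$ matrix $X$ then satisfies

$$
(\tilde B^{(l)}-B^{(l)})X=\mathcal O(\epsilon\sqrt N\|X\|_F). \tag{A.4}
$$

*Step 2: the loadings.* By (A.2) and Lemma 1,

$$
Z(h)=\hat\Gamma(h)\hat\Lambda/N-\hat\Lambda\hat\Gamma_f(h)=Y(h)-\Delta_0\Gamma_f(h)+\mathcal O(\epsilon).
$$

Insert this in $W(h)$. The remainder stays $\mathcal O(\epsilon)$ because $\|\tilde{\mathbf B}\|_\infty\le A_1$. The leading terms have Frobenius norm at most $C/\sqrt N$, so (A.4) allows us to replace $\tilde B^{(l)}$ by $B^{(l)}$.

For $1\le h\le p$, the Yule–Walker equations give $Y(h)=\sum_lB^{(l)}Y(h-l)$ and $\Gamma_f(h)=\sum_lD^{(l)}\Gamma_f(h-l)$. Hence

$$
W(h)=\sum_{l=1}^p(B^{(l)}\Delta_0-\Delta_0D^{(l)})\Gamma_f(h-l)+\mathcal O(\epsilon).
$$

The matrix $\mathcal T(\Gamma_f)$ has fixed dimension and a bounded inverse. It follows that $K^{(l)}=B^{(l)}\Delta_0-\Delta_0D^{(l)}+\mathcal O(\epsilon)$, and that $\hat D^{(l)}$, $\hat\Sigma_u$ and $\hat V$ have errors $\mathcal O(\epsilon)$.

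No constant so far depends on $A_2$. By (A.4), $\Delta_0$ is therefore feasible in (6) once $A_2$ is large enough. Minimality gives

$$
\|\hat\Delta-\Delta_0\|_{\max}\le2\|\Delta_0\|_{\max}\le Ck_\xi/N.
$$

Both matrices satisfy (6), so (A.4) also gives

$$
B^{(l)}(\hat\Delta-\Delta_0)-(\hat\Delta-\Delta_0)D^{(l)}=\mathcal O(\epsilon),\qquad l\le p.
$$

By (5), $\hat\Delta-\Delta_0=\mathcal O(\epsilon/s)$. Thus $\check\Lambda=\Lambda+\mathcal O(\delta)$, and the claim for $\check\Gamma$ follows from (A.1) and Lemma 1.

*Step 3: the responses.* The objective in (IV) is at most $C\delta$ at the true $\mathbf B$, hence also at $\check{\mathbf B}$. Both have bounded row sums, so $(\check{\mathbf B}-\mathbf B)\mathcal T=\mathcal O(\delta)$.

Let $\mathfrak A$ be the idiosyncratic companion matrix and $J=(I_N,0,\dots,0)$. Then $(\Gamma_\xi(h+1),\dots,\Gamma_\xi(h+p))=J\mathfrak A^{h+1}\mathcal T$, and (2) yields

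$$
\hat G_h-G_h=-J\mathfrak A^{h+1}\mathcal T(\check{\mathbf B}-\mathbf B)^\top+\mathcal O(\delta).
$$

This is $\mathcal O(\delta)$ because $\|\mathfrak A^{h+1}\|_\infty\le M^H$. ∎

### Proof of Theorem 1

*Upper bounds.* Since $\|G_h\|_2\le C$, the rows and columns of $(a_{ij})_{i,j\ge1}$ have bounded Euclidean norm. Also $a_{i0}\le C$ and $w_i\ge a_{ii}\ge\sigma_{ii}^{1/2}\ge c$. Thus $\tau_j\le C$, and the cap on $\hat\tau_j$ settles the case $\sqrt N\delta>c$.

Otherwise, Lemma 2 and $V\succeq cI_r$ give $|\hat a_{ij}-a_{ij}|\le C\delta$ for all $j\ge0$. Hence $|\hat w_i-w_i|\le C\sqrt N\delta\le w_i/2$, and

$$
\left|\frac{\hat a_{ij}}{\hat w_i}-\frac{a_{ij}}{w_i}\right|\le C\delta+Ca_{ij}\sqrt N\delta.
$$

Taking Euclidean norms over $i\ne j$ gives $L(\hat\tau,\tau)\le C\sqrt N\delta$. The failure of (A.1) adds at most $C/N$ to the risk.

For (ii), run the estimator on the population autocovariances with $\epsilon=1/N$. Its output is the same for both models, and is within $C\min(k_\xi,1/s)/\sqrt N$ of each.

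*Lower bounds.* We take $r=1$, and $N$ odd in Example 3, and remove these restrictions at the end. In Examples 1 and 2, $P_j$ is the law of the sample with hub $j$, and $P_0$ is its law when $\beta=0$.

*Example 1.* Let $N\beta^2$ be bounded and $\beta\le1/4$. For $h\ge1$, $G_h=(B^{(1)})^h=\beta^h\mathbf 1e_j^\top$. Moreover,

$$
\Gamma_\xi(0)=I+\frac{\beta^2}{1-\beta^2}\mathbf 1\mathbf 1^\top,\qquad \operatorname{gap}\ge\tfrac12-\beta.
$$

For $N\beta^2\le1$, the model therefore lies in $\Theta(1,1/4)\subseteq\Theta(k_\xi,s)$. With $q=\sum_{h=1}^{H-1}\beta^{2h}$, and noting that $V\le4/3$,

$$
\tau_j=\frac{(N-1)q}{1+V+q}\ge cN\beta^2,\qquad \tau_k=0\quad(k\ne j).
$$

The observations are $x_t=\mathbf 1f_t^*+v_t$ with $f_t^*=f_t+\beta\xi_{j,t-1}$. The law of the entire sequence $v$ does not depend on $\beta$. Given $v$, the vector $(f_1^*,\dots,f_T^*)$ is a stationary Gaussian AR(1) sample with a shifted mean. Data processing gives

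$$
\operatorname{KL}(P_j\|P_0)\le\frac{\beta^2}2\,\mathbb E\Big[\tfrac34\xi_{j,0}^2+\sum_{t=1}^{T-1}(\xi_{j,t}-\tfrac12\xi_{j,t-1})^2\Big]\le\frac58T\beta^2, \tag{A.5}
$$

because each of the $T$ terms has mean at most $(5/4-\beta)/(1-\beta^2)\le5/4$.

Choose $\beta=c\min(N^{-1/2},\sqrt{\log N/T})$. By Fano, $\arg\max_k\hat\tau_k$ misses the hub with average probability at least $1/2$. A miss forces $L\ge c\sqrt N\beta$. The minimax risk is thus at least

$$
c\min\{1,\sqrt{N\log N/T}\}. \tag{A.6}
$$

*Example 2.* Here $\Sigma_v-I=\gamma\beta(\mathbf 1e_j^\top+e_j\mathbf 1^\top)-\gamma\beta^2e_je_j^\top$ has spectral norm at most $1/2$. Also $\|\Gamma_\xi(0)\|_\infty\le1+3N\beta$, and the gap equals $s$. The formula for $\tau_j$ above holds with $q=\gamma^2\beta^2/\sigma_{jj}$ and $V\le16/15$. For $k\ne j$, $\tau_k\le C\beta^2$.

Diagonalize the covariance matrix of $(f_1,\dots,f_T)$. Its eigenvalues $\varphi_t$ lie in $[(1+s)^{-2},(1-s)^{-2}]$, so $|\varphi_t-\gamma|\le Cs$. The same rotation of the time index turns the sample into $T$ independent vectors. Their covariances are $F_t=I+\varphi_t\mathbf 1\mathbf 1^\top$ under $P_0$, and

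$$
F_t+(\varphi_t-\gamma)(\Lambda\Lambda^\top-\mathbf 1\mathbf 1^\top)=:F_t^{1/2}(I+E_t)F_t^{1/2}
$$

under $P_j$. Since $\|F_t^{-1/2}\mathbf 1\|_2\le\varphi_t^{-1/2}$ and $\|F_t^{-1/2}e_j\|_2\le1$, we have $\|E_t\|_F\le Cs\beta\le1/2$ for large $N$. Therefore

$$
\operatorname{KL}(P_j\|P_0)=\frac12\sum_t\{\operatorname{tr}E_t-\log\det(I+E_t)\}\le\frac12\sum_t\|E_t\|_F^2\le CTs^2\beta^2.
$$

With $\beta=c\min(k_\xi/N,\ s^{-1}\sqrt{\log N/T})$, the models lie in $\Theta(k_\xi,s)$. The same Fano argument gives the lower bound

$$
c\min\{k_\xi/\sqrt N,\ s^{-1}\sqrt{N\log N/T}\}. \tag{A.7}
$$

*Example 3.* The first $2n$ series have the same joint law in both versions. The last series has the same marginal law in both, and is independent of $\eta$. For $i\le n$, both versions give

$$
\operatorname{Cov}(x_{N,t+h},x_{it})=
\begin{cases}0,&h<0,\\ \beta/2,&h=0,\\ \beta\phi^h,&h>0.\end{cases}
$$

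The two Gaussian laws therefore coincide.

We next check the assumptions. Let $\nu=n\beta^2\le1/25$ and $S=I-\beta^2\mathbf 1\mathbf 1^\top$, so that $\|S\|_\infty\le1+\nu$ and $\|S^{-1}\|_\infty\le(1-\nu)^{-1}$. In the transmitter version, regressing $z_{t-1}$ on $(g_{t-1},y_{t-1})$ gives

$$
\eta_t=\tfrac12\eta_{t-2}+\tfrac12S^{-1}\{g_{t-1}-\beta\mathbf 1(\zeta_{t-1}-\phi\zeta_{t-2})\}+v_t^\eta.
$$

The innovations are $(g_t,v_t^\eta,y_t)$, where $v_t^\eta$ is independent of $(g_t,y_t)$ and has covariance $I-S^{-1}/4$. In the receiver version, regressing $(z_{t-1},y_{t-1})$ on $g_{t-1}$ gives

$$
\eta_t=\tfrac12\eta_{t-2}+\tfrac12g_{t-1}+v_t^\eta,\qquad
\zeta_t=\phi\zeta_{t-1}+\phi\beta\mathbf 1^\top g_{t-1}+v_t^\zeta.
$$

Here $(v_t^\eta,v_t^\zeta)$ is independent of $g_t$, with variances $\frac34I$ and $1-\phi^2\nu$, and covariance $-\frac12\phi\beta\mathbf 1$.

Both VARs are block triangular, with off-diagonal blocks of bounded spectral norm. The diagonal blocks are scalar autoregressions whose companion eigenvalues have modulus at most $2^{-1/2}<3/4$. The row sums are bounded because $\phi n\beta\le1/2$. Thus Assumptions 1–3 hold, and direct calculation gives $\|\Gamma_\xi(0)\|_\infty\le4/3+n\beta$.

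For the gap, let $s>0$ and note that $D^{(l)}=0$. Suppose $\Delta=(\Delta_g,\Delta_\eta,\Delta_\zeta)$ satisfies $\max_l\|B^{(l)}\Delta\|_{\max}\le1$. In the transmitter version,

$$
|\Delta_\zeta|\le\frac1\phi,\qquad
\|\Delta_g\|_{\max}\le2(1+\nu)+\frac\beta\phi,\qquad
\|\Delta_\eta\|_{\max}\le2+\frac{\beta}{1-\nu}.
$$

In the receiver version, $\|\Delta_g\|_{\max}\le2$, $\|\Delta_\eta\|_{\max}\le2$ and $|\Delta_\zeta|\le1/\phi+2n\beta$. All six bounds are at most $1/s$, so both gaps are at least $s$.

In the transmitter version, each of the first $n$ banks has $a_{iN}^2=\beta^2$ and $w_i^2=2+\beta^2$. Hence $\tau_N\ge\nu/3$. In the receiver version, these banks do not respond to $v_t^\zeta$. Each of the next $n$ has $w_i^2\ge3/4$, and its response is $-2^{-h/2}\phi\beta/2$ at even $h$ and zero at odd $h$. Hence

$$
\tau_N\le\frac{4\phi^2\nu}{9(1-\phi^2\nu)}\le2s^2\nu\le\nu/8.
$$

Choose $\beta=\min(k_\xi,1/s)/(5N)$. The two versions then lie in $\Theta(k_\xi,s)$ and are separated in $L$ by at least

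$$
c\min(k_\xi,1/s)/\sqrt N. \tag{A.8}
$$

This proves the lower bound in (ii). By the triangle inequality, it also bounds the minimax risk from below. The sum of (A.6)–(A.8) is at least $c\min(1,\sqrt N\delta)$, which proves (i).

*General $r$ and $N$.* Place each example on an odd number of banks close to $N/r$. Give the remaining banks independent AR(1) idiosyncratics with coefficient $-1/2$ and unit innovation variance. If $r>1$, split them evenly into $r-1$ groups, each with unit loadings on its own independent copy of the factor. If $r=1$, give the at most one remaining bank zero loading.

The $D^{(l)}$ are multiples of $I_r$ and the $B^{(l)}$ are block diagonal. The gap is thus the minimum over the blocks, and is at least $s$. Divergences and column sums within the example are unaffected, so only the constants change. ∎

### Proof of Theorem 2

*(i)* Constants here may depend on $\nu$. In Example 1, $Q\xi_t=Qv_t$. In Example 2, $\xi_t$ is white and $Q\Sigma_vQ=Q+\gamma\beta^2Qe_je_j^\top Q$. In both, Lemma 1 gives

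$$
\tilde\Gamma(0)=I+\mathcal O(\epsilon),\qquad \tilde\Gamma(h)=\mathcal O(\epsilon)\quad(1\le h\le p).
$$

The same holds for KM's moments, which average over $t=p+1,\dots,T$, since those moments of $x_t$ also satisfy (A.1).

Zero is the unique LASSO solution when the penalty exceeds twice the largest absolute sample covariance between response and regressors. The first stage therefore returns zero, and the adaptive stage retains no variable. The estimated $\Sigma_v$ is $I+\mathcal O(\epsilon)$, so every estimated column sum is at most $CN\epsilon^2\to0$. The limit of $\tau_j$ follows from its formula above and $V\le4/3$.

*(ii)* Put $\epsilon_0=\sqrt{\log N/T}$, so that $\sqrt N\epsilon_0^2\to0$. Cut the sample into nine blocks of length $m=\lfloor T/9\rfloor$, keep every other one, and number these $1,\dots,5$.

The canonical correlations between companion states $m$ periods apart are at most $C\rho^m$. Their mutual information is therefore at most $CN\rho^{2m}\to0$. By the Markov property and Pinsker's inequality, we may treat the five blocks as independent.

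In block $k$, regress $x_t$ on $f_t$ and let $\hat\Gamma^{[k]}$ be the residual autocovariances. For fixed vectors $\mu,\alpha$, apply Hanson–Wright to the sample moments of $(\mu^\top\xi_t,\alpha^\top\xi_t,f_t)$. With probability at least $1-CN^{-3}$,

$$
|\mu^\top\{\hat\Gamma^{[k]}(h)-\Gamma_\xi(h)\}\alpha|\le C\epsilon_0\|\mu\|_2\|\alpha\|_2. \tag{A.9}
$$

We use this at most $CN^2$ times, conditioning on earlier blocks where needed. All $o(1)$ terms below are uniform over banks.

Apply step (II) to $\hat\Gamma^{[1]}$. The basic inequality now gives $c\|d\|_2^2\le C\epsilon_0(\|d\|_1+\|d\|_1^2)$, so the rows of $\tilde{\mathbf B}$ have Euclidean error $o(1)$. For $h<H$, the rows of the implied moving average matrices $\tilde\Psi^{(h)}$ have bounded $\ell_1$ norm. They also have Euclidean error $o(1)$, by the identity

$$
\tilde{\mathfrak A}^h-\mathfrak A^h=\sum_{l=0}^{h-1}\tilde{\mathfrak A}^l(\tilde{\mathfrak A}-\mathfrak A)\mathfrak A^{h-1-l}.
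$$

Define $\tilde G_h$ by (2) with $\Gamma_\xi$ and $\tilde{\mathbf B}$, and $\hat G_h^{[k]}$ by (2) with $\hat\Gamma^{[k]}$ and $\tilde{\mathbf B}$. In Euclidean norm, column $j$ of $G_h$ is within $o(1)$ of $\tilde G_he_j$. Row $i$, whose transpose is $G_0\Psi_\xi^{(h)\top}e_i$, is within $o(1)$ of $\tilde G_0\tilde\Psi^{(h)\top}e_i$. Block 1 also estimates all $\sigma_{jj}$ with error $o(1)$ through $\hat G_0^{[1]}$, and all $a_{i0}$ through the regression and a VAR fitted to $f_t$.

It remains to estimate forms $g^\top\Omega g$, where $g=\tilde G_h\alpha$, $\|\alpha\|_1\le C$, and $\Omega$ is diagonal and bounded. Suppose $\alpha$ and $\Omega$ depend only on blocks before $k$, and let $\hat g_k=\hat G_h^{[k]}\alpha$. By (A.9), $\|\hat g_k\|_2\le C(1+\sqrt N\epsilon_0)$ and

$$
|\hat g_k^\top\Omega\hat g_{k+1}-g^\top\Omega g|
\le|g^\top\Omega(\hat g_k-g)|+|\hat g_k^\top\Omega(\hat g_{k+1}-g)|
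\le C\epsilon_0(1+\sqrt N\epsilon_0)\to0.
$$

Apply this to the rows, using blocks 2 and 3 and $\Omega_{jj}=1/\hat\sigma_{jj}$. This estimates every $w_i^2$ with error $o(1)$. Then apply it to column $j$, using blocks 4 and 5, with $\Omega_{ii}=1/(\hat\sigma_{jj}\hat w_i^2)$ for $i\ne j$ and $\Omega_{jj}=0$. This estimates every $\tau_j$ with error $o(1)$.

*(iii)* Mark the second model by primes. Run the estimator on the shared population autocovariances with $\epsilon=1/N$, so that $\delta\le2/\sqrt N$. By (A.3), $\|\mathbf B-\mathbf B'\|_F\le C$. By Lemma 2, $|\sigma_{jj}-\sigma'_{jj}|$ and $|a_{i0}-a'_{i0}|$ are at most $C/\sqrt N$.

The matrix $\Gamma_\xi(h)-\Gamma'_\xi(h)$ has bounded spectral norm. It equals a difference of common autocovariances, so it has rank at most $2r$ and bounded Frobenius norm. Then (2) gives $\|G_h-G'_h\|_F\le C$. Since $\|G_h\|_F^2\le CN$, the rows $a_i=(a_{i0},\dots,a_{iN})$ satisfy $\sum_i\|a_i-a'_i\|_2^2\le C$. Finally,

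$$
\sum_{j=0}^N|C^H_{i\leftarrow j}-C'^H_{i\leftarrow j}|
\le2\left\|\frac{a_i}{w_i}-\frac{a'_i}{w'_i}\right\|_2
\le C\|a_i-a'_i\|_2.
$$

Averaging over $i$ and applying Cauchy–Schwarz proves the claim. ∎
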